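# Scouting Through Outages: The Optimal Round Complexity of Non-Convex Federated Learning over Unreliable Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a parameter server trains a model with $m$ clients over links that may fail. We study the model of Xiang, Ioannidis, Yeh, Joe-Wong and Su. Each link is on with an unknown, time-varying probability of at least $c$, clients keep computing while disconnected, and local gradients are $(\beta,\zeta)$-dissimilar. Their algorithm, FedPBC, finds an $\epsilon$-stationary point in order $\epsilon^{-4}$ rounds.

We propose Federated Scouting (FedScout). For small $\epsilon$, it needs
$$O\Big(\frac{\sigma^2}{m\epsilon^2}+\frac{L\Delta\sigma}{m\epsilon^3}+\frac{L\Delta}{\epsilon^2}\,\Pi\Big)$$
rounds, even if failures are correlated. The price $\Pi$ of unreliability has a phase transition in $\kappa=\beta+\zeta/\epsilon$. Below $\kappa\asymp m^{-1/2}$ it is $\min\{c^{-1/2},\sigma/\epsilon\}$. Above this threshold it is $1/(c\log(2+\min\{1/\kappa,1/c\}))$. On both sides we prove lower bounds that match up to absolute constants and hold for all randomized algorithms.

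## 1 Introduction

Federated learning fits a shared model to data that stay on the clients [18]. Mobile clients lose their connections at rates that are uneven and hard to predict. A server that averages whatever arrives then favors the well-connected clients.

Xiang et al. [1] remove this bias with FedPBC, which delays the broadcast so that connected clients implicitly gossip. Their main theorem bounds the mean squared gradient norm after $T$ rounds by $O(T^{-1/2})$. The leading coefficient grows with heterogeneity and unreliability, and it does not shrink with $m$.

We ask for the best possible theorem under the same assumptions. Variance reduction is the natural way to improve the exponent. The harder question concerns the outages, which last about $1/c$ rounds. It is safe to take one effective gradient step per outage, at a cost of $L\Delta/(c\epsilon^2)$ rounds. If the clients' objectives are similar, however, a disconnected client should be able to go further alone. We determine how much further.

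**Contributions.**

- We show that FedPBC cannot beat $T^{-1/2}$, even with perfect links and identical clients (Proposition 1).
- We propose FedScout, whose leading error term is $(L\Delta\sigma/(mT))^{2/3}$. This term has linear speedup and does not involve $c$, $\beta$ or $\zeta$. When clients are similar, FedScout also beats the $1/c$ cost of outages (Theorem 1).
- We prove matching lower bounds (Theorem 2). The resulting price $\Pi$, up to constants, is as follows.

| Heterogeneity $\kappa=\beta+\zeta/\epsilon$ | Optimal price $\Pi$ |
|---|---|
| $\kappa\gtrsim1$ | $1/c$ |
| $m^{-1/2}\lesssim\kappa\lesssim1$ | $1/\big(c\log(2+\min\{1/\kappa,1/c\})\big)$ |
| $\kappa\lesssim m^{-1/2}$ | $\min\{c^{-1/2},\sigma/\epsilon\}$ |

The middle row says that bounded dissimilarity buys only a logarithmic factor, even when $\kappa$ is polynomially small in $m$. To our knowledge, neither this law nor the phase transition was known.

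## 2 Related Work

We first review methods for unreliable participation, and then the techniques that we build on.

### 2.1 Client Unavailability

**Gossip-based methods.** FedAWE [2] and FedSWE [3] extend FedPBC. They obtain $T^{-1/2}$ rates, with linear speedup in certain cases, when availability is independent across clients and rounds.

**Memory-based methods.** MIFA [4] and FedSUM [5] reuse the latest report of each absent client. FedSUM handles arbitrary participation without a heterogeneity bound, at a $T^{-1/2}$ rate that depends on the delays. We likewise keep a running average of the latest reports.

The analyses in [2, 3, 5] let absent clients rest and need only the expected losses to be smooth. We work in the model of [1], where absent clients compute and each sampled loss is smooth.

### 2.2 Variance Reduction and Lower Bounds

**Algorithms.** Our gradient estimators are those of SARAH and SPIDER [6, 7] and of STORM [8]. With reliable communication, they are known to give the rate $(mT)^{-2/3}$ [9, 11].

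The closest algorithms are those of Murata and Suzuki [10] and Patel et al. [11]. In both, one client runs variance-reduced local steps between synchronous rounds, and we borrow this idea. They gain the square root of the number of local samples when the clients' Hessians are similar. We assume neither Hessian similarity nor reliable rounds.

**Lower bounds.** We use the chains, smooth gates, random embeddings and soft projections of [12, 13]. Hiding each link of a chain weakly in every sample is due to Peng, Tang and Jia [14], who treat individually smooth finite sums. Our instance with identical clients is a streaming version of that idea.

Forcing communication by giving clients different parts of a chain goes back to [15]. The homogeneous convex problem with periodic communication is solved in [16]. Our heterogeneous instance amplifies a small perturbation that a client cannot remove, a theme related to reproducibility in optimization [17].

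## 3 Problem Formulation

A server and $m$ clients start from a common $x^0\in\mathbb R^d$ and seek a stationary point of
$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell_i(x;\xi).$$

In round $t$, every client draws one fresh, independent sample $\xi_i^t$. It may evaluate $\nabla\ell_i(\cdot\,;\xi_i^t)$ at up to $s$ adaptively chosen points during that round. This is the budget of FedPBC with $s$ local steps. The clients in a random set $\mathcal A^t$ then send a message to the server and receive its reply.

The link process is independent of the samples and of the algorithm's coins, and it satisfies
$$\mathbb P(i\in\mathcal A^t\mid\mathcal A^0,\dots,\mathcal A^{t-1})\ge c\qquad\text{for all } i,t.\tag{1}$$
It is otherwise arbitrary and unknown.

Let $T^\star(\epsilon)$ be the least number of rounds in which some randomized algorithm outputs $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. The guarantee must hold in every dimension, for every link process obeying (1), and for every instance obeying the assumptions of Section 6.1.

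**Notations.** Norms are Euclidean or operator norms. The letter $C$ denotes absolute constants that may change between occurrences. The symbols $O$, $\lesssim$ and $\asymp$ hide only absolute constants. We write $H=\lceil1/c\rceil$ and $b_i=\nabla F_i-\nabla F$.

## 4 A Case Study on the Limits of FedPBC

With perfect links, FedPBC takes $s$ local steps on each client's current sample and averages the results. Let $\bar x^t$ be this average.

**Proposition 1.** *Fix $L,\Delta,\sigma>0$ and $m$. For all large $T$, there is a quadratic instance with identical clients and perfect links on which FedPBC, with any $s\ge1$ and any constant step size $\eta\le1/L$, satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x^t)\|^2\ge\frac1{100}\sqrt{\frac{L\Delta\sigma^2}{mT}}.$$

A better exponent therefore calls for a different algorithm.

## 5 Algorithm: Federated Scouting (FedScout)

One client, the *scout*, moves the model and tracks how the gradient changes along its path. All clients estimate their gradients at *checkpoints* on earlier paths. Each reports the offset between its estimate and the tracked value there. An old offset stays useful after the model has moved far, because the scouts have tracked the change in between.

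An *epoch* has $4H$ rounds: $H$ for downloading, $2H$ for computing, and $H$ for uploading. A client is *present* if its link is on at least once in both the download window and the upload window. By (1), this has conditional probability at least $(1-1/e)^2\ge1/3$.

**Algorithm 1: FedScout**

*Start-up.* Client $i$ lets $v_i$ be the average of $n_0$ stochastic gradients at $x^0$, and sets $y_i=x^0$ and $q_i=v_i$. It then has $n_1$ rounds to report $q_i$. If a report is missing, the server outputs $x^0$. Otherwise it sets $q^0=\frac1m\sum_iq_i$, $y^0=x^0$ and $g^0=h^0=0$.

*For epochs $k=0,\dots,n-1$:*

1. The server picks a scout $I_k$ and an independent uniform index $J_k\in\{0,\dots,H-1\}$. It sends these together with $(x^k,g^k,y^k,h^k,q^k)$.
2. The scout sets $z_0^k=x^k$ and $d_0^k=g^k+q^k$. For $j=1,\dots,H$, it uses a fresh sample $\xi_j$ to compute
$$z_j^k=z_{j-1}^k-\eta_kd_{j-1}^k,\qquad d_j^k=d_{j-1}^k+\nabla\ell_{I_k}(z_j^k;\xi_j)-\nabla\ell_{I_k}(z_{j-1}^k;\xi_j).$$
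3. Each client $i$ lets $\hat\nabla_i$ be its average gradient over $H$ further samples and computes
$$v_i'=\hat\nabla_i(y^k)+(1-a)\big(v_i-\hat\nabla_i(y_i)\big),\qquad q_i'=v_i'-h^k.$$
4. Each present client uploads $q_i'-q_i$ and sets $(y_i,v_i,q_i)\leftarrow(y^k,v_i',q_i')$. The others keep their old state. The server thereby obtains $q^{k+1}=\frac1m\sum_iq_i$.
5. If the scout is present, it uploads
$$(x^{k+1},g^{k+1})=(z_H^k,\,d_H^k-q^k),\qquad(y^{k+1},h^{k+1})=(z_{J_k}^k,\,d_{J_k}^k-q^k).$$
Otherwise these four vectors stay unchanged.

*Output* $\hat x=y^k$, where $k\in\{0,\dots,n-1\}$ is drawn with probability proportional to $\eta_k$.

Each sample is evaluated at most twice, and every party stores $O(1)$ vectors. In the analysis, the quantities in steps 2 and 3 are defined even if the download fails.

## 6 Convergence Analysis

### 6.1 Assumptions

We use the four assumptions of [1].

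**Assumption 1 (Smoothness).** Each $\nabla\ell_i(\cdot\,;\xi)$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** $\mathbb E\nabla\ell_i(x;\xi)=\nabla F_i(x)$ and $\mathbb E\|\nabla\ell_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 3.** $F(x^0)-\inf F\le\Delta$.

**Assumption 4 (Bounded Heterogeneity).** $\frac1m\sum_i\|b_i(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$ for all $x$.

Assumptions 1 and 3 give $\|\nabla F(x^0)\|^2\le2L\Delta$. Assumption 4 controls an average over clients at a common point. Along its own path, a client may err by $\sqrt m$ times as much. This causes the phase transition.

### 6.2 Convergence Results

The lemmas and Theorem 1 are proved in Section 7. The other proofs are in the Appendix.

Fix $\epsilon^2\le L\Delta$, and put $\kappa=\beta+\zeta/\epsilon$ and $\nu=\kappa+H^{-1/2}$. Let $\delta\le1/2$ be a small absolute constant, to be fixed in the proof of Theorem 1. The constants $C$ in the lemmas do not depend on $\delta$. We use three tunings.

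| Tuning | Condition | Scout | $\lambda$ |
|---|---|---|---|
| I | none | client 1 | $\delta/H$ |
| II | $\nu\le\delta^2$ | uniform, fresh in each epoch | $\log(1/\nu)/(10H)$ |
| III | $\kappa\sqrt m\le\delta$ | client 1 | $\delta/\sqrt H$ |

The remaining parameters are
$$\eta=\frac1L\min\Big\{\lambda,\frac{\delta^2m\epsilon}\sigma\Big\},\qquad\eta_k=\min\Big\{\eta,\frac{1.1^k}{LH}\Big\},\qquad a=\frac{L^2\eta^2H}{\delta^2m},$$
$$n_0=1+\Big\lceil\frac{\sigma^2}{\delta^2m\epsilon^2}\Big\rceil,\qquad n_1=\Big\lceil\frac1c\log\frac{4mL\Delta}{\epsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{\Delta}{\delta^2\epsilon^2\eta H}\Big\rceil+2\lceil\log_{1.1}H\rceil.$$
Every tuning has $L\eta\sqrt H\le\delta$, so $a\le1$.

Until Theorem 1, we condition on a successful start-up. This affects neither the samples nor the validity of (1) in later rounds. Let $\mathcal F^k$ be generated by all randomness before epoch $k$, and let $(y_i^k,v_i^k,q_i^k)$ be client $i$'s state at that time. Let $\tau_i^k$ be the epoch that produced the checkpoint $y_i^k$. The initial checkpoint is assigned to an epoch $-1$ whose path is constantly $x^0$.

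**Proposition 2 (Staleness).** *Let $X_r\ge0$ be $\mathcal F^{r+1}$-measurable, and let positive weights satisfy $w_{k+1}\le1.1w_k$. For every client $i$,*
$$\sum_{k=0}^{n-1}w_k\,\mathbb E\Big(\sum_{r=\tau_i^k}^{k-1}X_r\Big)^2\le C\sum_{r=-1}^{n-1}w_r\,\mathbb EX_r^2.$$

From now on, unless stated otherwise,
$$w_k=H\eta_k,\qquad W=\sum_{k=0}^{n-1}w_k\ge\frac{nH\eta}2,\qquad\|X\|_w^2=\sum_{k=0}^{n-1}w_k\,\mathbb E\|X_k\|^2.$$
Define
$$G_k=\|\nabla F(z_{J_k}^k)\|,\qquad D_k^2=\frac1H\sum_{j<H}\|d_j^k\|^2,\qquad E_k=d_{J_k}^k-\nabla F(z_{J_k}^k).$$
We set $D_{-1}=0$, and note that $w_{-1}G_{-1}^2\le2\Delta$ and $w_{-1}\le W$. All these variables are square-integrable by Assumptions 1 and 2.

**Lemma 1 (Descent).** $\|G\|_w^2+\|D\|_w^2\le12\Delta+6\|E\|_w^2$.

**Lemma 2 (Averaged Noise).** *Let $e_i^k=v_i^k-\nabla F_i(y_i^k)$ and $\bar e^k=\frac1m\sum_ie_i^k$. Then $\|\bar e\|_w\le C\delta(\|D\|_w+\epsilon\sqrt W)$.*

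**Lemma 3 (Direction Error).** *Under each tuning, $\|E\|_w\le C\delta\,\Xi$, where $\Xi=\|G\|_w+\|D\|_w+\sqrt\Delta+\epsilon\sqrt W$.*

To state the main results, let
$$\Pi_{\rm low}=\min\Big\{\frac1{\sqrt c},\,1+\frac\sigma\epsilon\Big\},\qquad\Pi_{\rm high}=\frac1{c\,\log(2+\min\{1/\kappa,1/c\})},$$
$$\mathcal T(\Pi)=\frac{\sigma^2}{m\epsilon^2}+\frac{L\Delta\sigma}{m\epsilon^3}+\frac{L\Delta}{\epsilon^2}\,\Pi.$$

**Theorem 1.** *Suppose that (1) and Assumptions 1–4 hold, that $s\ge2$, and that $\epsilon^2\le L\Delta$. Suitably configured, FedScout achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ within*
$$O\Big(\mathcal T(\Pi)+\frac1c\log\frac{2mL\Delta}{c\,\epsilon^2}\Big)$$
*rounds, where $\Pi=\Pi_{\rm high}$. If $\kappa\sqrt m\le\delta$, the same holds with $\Pi=\Pi_{\rm low}$. Without Assumption 4, it holds with $\Pi=1/c$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $s\ge2$, $\epsilon\le\sigma/C$ and $L\Delta/\epsilon^2\ge(C/c)\log(2m/c)$. Then*
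$$T^\star(\epsilon)\asymp\begin{cases}\mathcal T(\Pi_{\rm low})&\text{if }\kappa\sqrt m\le1/C,\\ \mathcal T(\Pi_{\rm high})&\text{if }\kappa\sqrt m\ge C.\end{cases}$$

Solving Theorem 1 for $\epsilon$ gives a bound in the form used by [1].

**Corollary 1.** *Under (1) and Assumptions 1–3, for $s\ge2$ and $T\ge(C/c)\log(2m/c)$, one can achieve*
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\Big(\frac{L\Delta\sigma}{mT}\Big)^{2/3}+\frac{\sigma^2}{mT}+\frac{L\Delta}{cT}$$
*in $T$ rounds. If Assumption 4 holds with $\zeta=0$ and $\beta\sqrt m\le\delta$, the last term improves to $L\Delta/(\sqrt c\,T)$.*

**Remark 1.**

(1) **On the comparison with FedPBC.** Theorem 1 of [1] has a leading term of order $T^{-1/2}$ that contains $(\sigma^2+\zeta^2)/(1-\sqrt\rho)$, where $\rho$ is the mixing rate. Corollary 1 improves the exponent, adds linear speedup, and removes $\zeta$ and the links from the leading term.

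(2) **On local steps.** In the range of Theorem 2, more than two evaluations per sample save at most a constant factor.

(3) **On knowledge of $c$.** Any lower bound on $c$ may be used. Running with $T^{-1/4}$ in place of $c$ retains the leading term for all large $T$.

(4) **On the scope of the lower bound.** The first two terms of $\mathcal T$ are needed for small $\epsilon$ even with perfect links. The third is proved for *common outages*: independently in each round, all links are on with probability $c$ and all are off otherwise. This process is covered by Theorem 1 of [1], with $\rho=1-c$. Links that are independent across clients may allow a smaller third term.

## 7 Proofs of Selected Results

Let $\iota_k$ be the indicator that the scout of epoch $k$ is present.

**Proof of Lemma 1.** Since $L\eta_k\le1/2$, smoothness gives
$$F(z_{j+1}^k)\le F(z_j^k)-\frac{\eta_k}2\|\nabla F(z_j^k)\|^2-\frac{\eta_k}4\|d_j^k\|^2+\frac{\eta_k}2\|d_j^k-\nabla F(z_j^k)\|^2.$$
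Sum over $j<H$ and multiply by $\iota_k$ to bound $F(x^{k+1})-F(x^k)$. Given $\mathcal F^k$ and the epoch's coins and samples, $\iota_k$ has mean in $[1/3,1]$. The index $J_k$ is uniform and independent of the path. Taking expectations and summing over $k$ therefore yields
$$\tfrac16\|G\|_w^2+\tfrac1{12}\|D\|_w^2\le\Delta+\tfrac12\|E\|_w^2.\qquad\square$$

**Proof of Lemma 2.** The path of epoch $r$ has length at most $w_rD_r$. Hence
$$\max\{\|x^k-y_i^k\|,\|y^k-y_i^k\|\}\le\sum_{r=\tau_i^k}^{k-1}w_rD_r.\tag2$$

Let $N_i=\hat\nabla_i-\nabla F_i$. If client $i$ is absent, then $e_i^{k+1}=e_i^k$. If it is present, then
$$e_i^{k+1}=(1-a)e_i^k+\big[N_i(y^k)-N_i(y_i^k)+aN_i(y_i^k)\big].$$
Given the entire link sequence, $e_i^k$ is a fixed linear combination of $e_i^0$ and these brackets. The brackets are martingale differences and are conditionally independent across clients. Thus $\mathbb E\|\bar e^k\|^2=m^{-2}\sum_i\mathbb E\|e_i^k\|^2$.

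Presence has conditional probability at least $1/3$, so
$$\mathbb E\|e_i^{k+1}\|^2\le\Big(1-\frac a3\Big)\mathbb E\|e_i^k\|^2+\frac2H\big(L^2\,\mathbb E\|y^k-y_i^k\|^2+a^2\sigma^2\big).$$
By (2) and Proposition 2 with unit weights, $\sum_k\mathbb E\|y^k-y_i^k\|^2\le C\eta H\|D\|_w^2$. Unroll the recursion, using $\mathbb E\|e_i^0\|^2\le\sigma^2/n_0$ and $w_k\le\eta H\le2W/n$. This gives
$$\|\bar e\|_w^2\le CW\Big(\frac{\sigma^2}{mn_0}+\frac{a\sigma^2}{mH}\Big)+\frac{CL^2\eta^2H}{am}\|D\|_w^2.$$
The choices of $n_0$, $a$ and $\eta$ finish the proof. $\square$

**Proof of Lemma 3.**

*(a) An identity for the error.* The error that the scout adds during an epoch is
$$\varrho_j^k:=\big(d_j^k-\nabla F(z_j^k)\big)-\big(d_0^k-\nabla F(x^k)\big)=b_{I_k}(z_j^k)-b_{I_k}(x^k)+M_j^k.$$
Here $M_j^k$ is a martingale in $j$, and Assumption 1 gives
$$\mathbb E[\|M_j^k\|^2\mid\mathcal F^k]\le L^2\eta^2H\,\mathbb E[D_k^2\mid\mathcal F^k].\tag3$$
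Set $\varrho^{-1}=M^{-1}=0$. With $\tau=\tau_i^k$, define
$$\Sigma_i^k(\varrho)=\varrho_{J_k}^k+\sum_{r=\tau}^{k-1}\iota_r\varrho_H^r-\varrho_{J_\tau}^\tau.$$

Let $A^k=g^k-\nabla F(x^k)$ and $A^{-1}=A^0$. The algorithm gives
$$A^{k+1}=A^k+\iota_k\varrho_H^k,\qquad E_k=A^k+q^k+\varrho_{J_k}^k,\qquad q_i^k=e_i^k+b_i(y_i^k)-A^\tau-\varrho_{J_\tau}^\tau.$$
Combining these,
$$E_k=\bar e^k+\frac1m\sum_i\big[b_i(y_i^k)+\Sigma_i^k(\varrho)\big].\tag4$$
Lemma 2 handles $\bar e$. Proposition 2 gives
$$\|\Sigma_i(\varrho)\|_w\le C(\|\varrho_H\|_w+\|\varrho_J\|_w),\tag5$$
and likewise for $M$.

*(b) Tuning I.* Assumption 1 gives $\|\varrho_j^k\|\le2Lw_kD_k\le2\delta D_k$. Since $\sum_ib_i(x^k)=0$, inequality (2) gives
$$\Big\|\frac1m\sum_ib_i(y_i^k)\Big\|\le\frac{2\delta}m\sum_i\sum_{r=\tau_i^k}^{k-1}D_r.$$
Apply (5) and Proposition 2. Assumption 4 is not used.

*(c) Tuning II.* Apply Proposition 2 to $X_r=\|b_i(z_{J_r}^r)\|$, average over $i$, and use Assumption 4. This gives
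$$\frac1m\sum_i\|b_i(y_i)\|_w^2\le C\kappa^2\,\Xi^2.$$

It remains to bound $\varrho$. Assumption 4 does not apply directly, because the scout's path depends on which client is the scout. We compare it with a path that does not.

Fix $k$, drop it from the notation, and let $|\cdot|_2$ be the $L^2$ norm given $\mathcal F^k$. Define the $\mathcal F^k$-measurable path
$$\tilde z_0=z_0,\qquad\tilde d_j=d_0+\nabla F(\tilde z_j)-\nabla F(z_0),\qquad\tilde z_{j+1}=\tilde z_j-\eta_k\tilde d_j.$$
Put $\Lambda=\frac1{10}\log(1/\nu)$, so that $L\eta_kH\le\Lambda$. Both paths satisfy $\|d_j-d_{j-1}\|\le L\eta_k\|d_{j-1}\|$. Hence both stay within $e^\Lambda\|d_0\|/L$ of $z_0$, and $\|d_j\|\ge e^{-2\Lambda}\|d_0\|$. It follows that, surely,
$$\|\nabla F(\tilde z_j)\|\le G+2e^{3\Lambda}D.$$

The scout $I$ is uniform, so $|b_I(\tilde z_j)|_2\le\kappa(\epsilon+\|\nabla F(\tilde z_j)\|)$. By (3), $|M_j|_2\le\Lambda H^{-1/2}|D|_2$. Thus $\omega_j=b_I(\tilde z_j)-b_I(z_0)+M_j$ satisfies
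$$|\omega_j|_2\le\Omega:=5\nu e^{3\Lambda}(\epsilon+|G|_2+|D|_2).$$

Now $d_j-\tilde d_j=\nabla F_I(z_j)-\nabla F_I(\tilde z_j)+\omega_j$, so
$$|z_{j+1}-\tilde z_{j+1}|_2\le(1+L\eta_k)|z_j-\tilde z_j|_2+\eta_k\Omega.$$
Therefore $L|z_j-\tilde z_j|_2\le(e^\Lambda-1)\Omega$. Since $\varrho_j=\omega_j+b_I(z_j)-b_I(\tilde z_j)$ and $b_I$ is $2L$-Lipschitz,
$$|\varrho_j|_2\le2e^\Lambda\Omega=10\nu^{3/5}(\epsilon+|G|_2+|D|_2).$$
As $\nu^{3/5}\le\delta$, the claim follows from (4) and (5).

*(d) Tuning III.* Here every client satisfies
$$\|b_i(x)\|\le\delta(\|\nabla F(x)\|+\epsilon)\qquad\text{for all }x.\tag6$$
The scout never changes, so its bias telescopes:
$$\Sigma_i^k(\varrho)=b_1(z_{J_k}^k)-b_1(y_i^k)+\Sigma_i^k(M).$$
By (3) and (5), $\|\Sigma_i(M)\|_w\le C\delta\|D\|_w$. Proposition 2 with $X_r=G_r$ gives $\|\nabla F(y_i)\|_w\le C(\|G\|_w+\sqrt\Delta)$. Hence (6) bounds each bias term in (4) by $C\delta\,\Xi$. $\square$

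**Proof of Theorem 1.** For small $\delta$, Lemmas 1 and 3 give $\|G\|_w^2\le C(\Delta+\delta^2\epsilon^2W)$. The checkpoint $y^k$ was produced in an epoch between $\tau_1^k$ and $k-1$. Proposition 2 and $W\ge\Delta/(2\delta^2\epsilon^2)$ therefore give
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{C(\|G\|_w^2+\Delta)}W\le C\delta^2\epsilon^2.$$
Fix $\delta$ so that this is at most $\epsilon^2/2$. A failed start-up adds at most $2L\Delta\,me^{-cn_1}\le\epsilon^2/2$.

The algorithm uses $n_0+n_1+4Hn$ rounds, which is the stated bound with $\Pi\asymp1/\lambda$. Tuning I gives $\Pi\asymp1/c$, and this is of order $\Pi_{\rm high}$ when $\nu>\delta^2$. Otherwise Tuning II gives $\Pi_{\rm high}$. Tuning III gives $\Pi\asymp c^{-1/2}$.

It remains to treat the case $\kappa\sqrt m\le\delta$ and $1+\sigma/\epsilon<c^{-1/2}$. Here client 1 runs Tuning III alone, acting as its own server with $m=H=1$. The analysis still applies to $F$, because part (d) uses only (6) and never that $F$ is the average of the participating objectives. The run takes
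$$O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}\Big(1+\frac\sigma\epsilon\Big)\Big)$$
rounds, and $\sigma^2/\epsilon^2\le1/c$. The client then has $n_1$ rounds to report its output. If it fails to do so, the server outputs $x^0$. $\square$

## 8 Conclusion

We determined the optimal number of rounds under the assumptions of FedPBC, allowing correlated link failures. For small $\epsilon$, unreliability does not affect the leading term. Its price is at most of order $c^{-1/2}$ when the relative heterogeneity is below order $m^{-1/2}$, and it is within a logarithmic factor of $1/c$ above that level.

Theorem 2 leaves open the constant-factor window around $\kappa\sqrt m=1$, the low-noise range $\sigma\lesssim\epsilon$, and the optimal price for independent links. The results are theoretical, and we have not optimized the constants.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

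Let $\mu=\sqrt{L\sigma^2/(\Delta mT)}$. For large $T$ we have $8\le L/\mu\le4T$. Take
$$\ell(x;\xi)=\tfrac L2x_1^2-\xi x_1+\tfrac\mu2x_2^2,\qquad\xi\sim\mathcal N(0,\sigma^2),\qquad x^0=(0,\sqrt{2\Delta/\mu}).$$

If $\eta s\mu T\le1/4$, then $(\mu\bar x_2^t)^2=2\mu\Delta(1-\eta\mu)^{2st}\ge\mu\Delta$ for every $t<T$.

Otherwise $\theta:=1-(1-\eta L)^s\ge L/(8\mu T)\ge1/T$. The first coordinate obeys $L\bar x_1^{t+1}=(1-\theta)L\bar x_1^t+\frac\theta m\sum_i\xi_i^t$. For $t\ge T/2$, this gives
$$\mathbb E(L\bar x_1^t)^2=\frac{\theta\sigma^2}{m(2-\theta)}\big(1-(1-\theta)^{2t}\big)\ge\frac{\theta\sigma^2}{4m}\ge\frac{\mu\Delta}{32}.$$
At least a third of the rounds have $t\ge T/2$. $\square$

### A.2 Proof of Proposition 2

Consider epochs $r+1,\dots,k-1$. If the scout is present in one of them and client $i$ is present in a later one, then $\tau_i^k>r$.

Let $N\in\{0,1,2\}$ count how much of this pattern has occurred. While $N<2$, each epoch increases it with conditional probability at least $1/3$. So the conditional mean of $2^{-N}\mathbf 1\{N<2\}$ contracts by a factor $5/6$ per epoch, and
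$$\mathbb P(\tau_i^k\le r\mid\mathcal F^{r+1})\le2(5/6)^{k-1-r}.$$
By Minkowski's inequality,
$$\sqrt{w_k}\,\Big\|\sum_{r<k}X_r\mathbf 1\{\tau_i^k\le r\}\Big\|_{L^2}\le C\sum_{r<k}(11/12)^{(k-r)/2}\sqrt{w_r}\,\|X_r\|_{L^2}.$$
Young's convolution inequality completes the proof. $\square$

### A.3 Proof of Theorem 2

The hypothesis on $L\Delta/\epsilon^2$ makes the logarithmic term of Theorem 1 at most $O(L\Delta/\epsilon^2)$. Since $\Pi\gtrsim1$, the upper bounds follow.

We now prove the lower bounds, taking $x^0=0$. Symbols introduced below are local to this proof.

#### (a) A chain without early stationary points

Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside radius $2$. We use the same profile in every dimension. The map $\rho_a(x)=\chi(x/a)x$ satisfies
$$\|\rho_a\|\le2a,\qquad\|D\rho_a\|\le C,\qquad\|D^2\rho_a\|\le C/a.$$

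Fix smooth scalar functions as follows. The constants $A$, $A'$ and $R$ are chosen in Lemma 4.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.
- $\omega$ is nondecreasing, is locally constant outside $[-2,4]$, and has $\omega'\ge1+\max\psi'$ on $[-1,3]$.
- $\varsigma$ is concave and nondecreasing on $[0,\infty)$, is the identity on $[0,2]$, and is constant on $[3,\infty)$.
- $h$ is nonincreasing, equals $0$ on $(-\infty,1/20]$, is constant on $[4,\infty)$, and has $h'\le-A'$ on $[1/10,3]$.

A *block* is a vector $(y,u,v)$ in a space $Z$. Here $y=(y^0,y')\in\mathbb R\times\mathbb R^m$, $u\in\mathbb R$, and $v=(v^1,\dots,v^m)$. Each $v^i$ lies in a space with orthonormal basis $f_{i,0},\dots,f_{i,P}$. Let $e_0$ be the unit vector along $y^0$, and let $e_1,\dots,e_m$ be the standard basis for $y'$.

For $y^0>0$, define the *slope* and the *level*
$$\operatorname{sl}(y)=y'/y^0,\qquad r(y)=y^0\sqrt{1+\varsigma(\|\operatorname{sl}(y)\|^2)}.$$
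Set $r(y)=0$ for $y^0\le0$. For $y^0>0$, the level has these properties:

- $y^0\le r\le2y^0$, and $\partial r/\partial y^0\ge1/2$ by concavity of $\varsigma$.
- $r=\|y\|$ where $\|\operatorname{sl}(y)\|\le\sqrt2$.
- $r$ does not depend on $y'$ where $\|\operatorname{sl}(y)\|>\sqrt3$.
- Its first two derivatives are at most $C$ where $r\ge1/20$.

For blocks $z=(z_1,\dots,z_K)$, write $r_k=r(y_k)$ and define
$$S_k=\chi(y_k/A)\,\chi(2r_k)\prod_{j<k}\psi(r_j),\qquad\phi(z)=\sum_kh(r_k)-\sum_kS_kT_k.\tag7$$
Each *trigger* $T_k$ needs to be defined only near the support of $S_k$. Given linear isometries $U_k:Z\to\mathbb R^D$, set
$$f(x)=\tfrac12\|x\|^2+\phi(z(x)),\qquad z_k(x)=U_k^\top\rho_R(x_k),\qquad x\in(\mathbb R^D)^K.\tag8$$

The $S_k$ have disjoint closed supports, and their first two derivatives are at most $C$, independently of $K$. To check the latter, put $q=\sum_{j<k}(1-\psi(r_j))$. The function $1-\psi\circ r$ is nonnegative with bounded Hessian, so $\|\nabla(\psi\circ r)\|^2\le C(1-\psi\circ r)$. A product of the $\psi(r_j)$ that omits at most two factors is at most $e^{2-q}$. The gradient and Hessian of the full product are therefore at most $C(1+q)e^{-q}\le C$.

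Suppose that each $T_k$ and its first two derivatives are at most $C/\theta$ on the support of $S_k$, where $\theta\le1$. It is enough to require this where all $\|z_j\|\le2R$. Then
$$\max_k\|\nabla_{z_k}\phi\|,\quad\|\nabla^2\phi\|,\quad\|\nabla^2f\|,\quad\Big\|\nabla\sum_kS_kT_k\Big\|\ \le\ C/\theta.\tag9$$

**Lemma 4.** *Suppose that each trigger has one of the forms*
$$\langle\Gamma(y_{k-1}),y_k\rangle\qquad\text{or}\qquad\pi(y_{k-1})\big[A\omega(u_k)+\psi(u_k)\langle\Gamma(v_k),y_k\rangle\big].$$
*Here $\Gamma$ is a unit vector with $\langle\Gamma,e_0\rangle\ge1/\sqrt5$, and $1/2\le\pi\le1$. Suppose also that the first two derivatives of $\Gamma$ and $\pi$ on the support of $S_k$ are bounded by an absolute constant. For suitable absolute $A,A',R$, we have $|\phi|\le CK$, and $\|\nabla f(x)\|\ge1/9$ whenever some $r_k<3$.*

*Proof.* The bound on $|\phi|$ is immediate. Let $k$ be the first index with $r_k<3$. Suppose first that $\|x_k\|<R$. Then $U_k^\top\nabla_{x_k}f=g:=z_k+\nabla_{z_k}\phi$. There are three cases.

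1. *$r_k\le1/10$ and $\|y_k\|\ge A$.* Only $S_k$ can be nonzero nearby. Since $|T_k|\le CA$ on its support, $\|\nabla_{y_k}(S_kT_k)\|\le C_1$ with $C_1$ independent of $A$. Either $y_k^0\le-A/2$ or $\|y_k'\|\ge A/2$, and $h(r_k)$ is locally independent of that component. So $\|g\|\ge A/2-C_1$. Take $A=2C_1+8$.
2. *$r_k\le1/10$ and $\|y_k\|<A$.* Now $S_k=1$ as $z_k$ varies locally. For a trigger of the second form with $u_k\le3$, the $u$-component of $g$ is at most $-1$. In all other cases, its $y^0$-component is at most $1/10-1/(2\sqrt5)<-1/9$.
3. *$1/10<r_k<3$.* The $y^0$-component of $g$ is at most $3-A'/2+C$, where $C$ does not depend on $A'$. Take $A'$ so that this is at most $-1$.

Finally, if $\|x_k\|\ge R$, then $\|\nabla_{x_k}f\|\ge R-C$ with $C$ independent of $R$. Take $R=C+1$. $\square$

#### (b) Hiding directions from arbitrary algorithms

Let the $U_k$ be independent and uniformly random. The sampled losses will have the form (8), with functions $\phi_i(\cdot\,;\xi)$ in place of $\phi$.

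**Lemma 5.** *Fix the samples, the links and the algorithm's coins. Suppose that there are subspaces $V_i^t=\bigoplus_kV_{i,k}^t$ of $Z^K$, not depending on $U$ or $D$, such that:*

1. *$V_j^{t'}\subseteq V_i^t$ whenever client $j$'s answers in round $t'$ can influence client $i$'s queries in round $t$.*
2. *For some $\gamma'>0$, we have $\phi_i(z;\xi_i^t)=\phi_i(\operatorname{proj}_{V_i^t}z;\xi_i^t)$ whenever $\max_k\|z_k\|\le2R$ and $\operatorname{dist}(z,V_i^t)<\gamma'$.*
3. *$V_{i,K}^t=\{0\}$.*

*Then the output has $r_K<3$ with probability tending to $1$ as $D\to\infty$, uniformly over algorithms.*

*Proof.* Consider a modified run in which $\phi_i(z;\xi_i^t)$ is replaced by $\phi_i(\operatorname{proj}_{V_i^t}z;\xi_i^t)$. This loss depends on $U$ only through its restriction to $V_i^t$. By condition 1, so does every query $x$ of client $i$ in round $t$.

Given that restriction, the image under $U_k$ of a unit vector orthogonal to $V_{i,k}^t$ is uniform on the unit sphere of a subspace of dimension at least $D-\dim Z$. Hence
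$$\mathbb E\operatorname{dist}(z(x),V_i^t)^2\le\frac{4R^2K\dim Z}{D-\dim Z}.$$
By Markov's inequality and a union bound, all of the at most $msT$ queries are within distance $\gamma'$, with probability tending to $1$. On this event, condition 2 shows that the true and modified runs coincide. By condition 3, the modified output is independent of $U_K$, so its last block $z_K$ tends to $0$ in probability. $\square$

#### (c) Phases and rescaling

Group the blocks into $M$ *stages* of $\Lambda$ blocks each. Group the rounds into *phases* of length at most $B$, in one of two ways.

- *Pooled phases.* Links are perfect, and a phase ends after every $B$-th round.
- *Isolated phases.* Links suffer common outages, and $B\le H$. A phase ends after every $B$-th round and after every round in which the links are on. No information passes between clients within a phase.

Take $M=\lfloor9T/B\rfloor+2$. By Markov's inequality and $c\le2/H$, there are fewer than $M$ phases with probability at least $3/4$.

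Samples will be uniform on sets $\{\pm f_{i,p}:1\le p\le P\}$. For large $P$, all $mT$ samples are orthonormal with probability at least $9/10$.

On these two events we will verify the conditions of Lemma 5. In phase $\mu$, the space $V_i^t$ will contain all stages before $\mu$, part of stage $\mu$, and nothing later. The part in stage $\mu$ will be constant during the phase, and common to all clients if phases are pooled. Conditions 1 and 3 then hold automatically. There are finitely many sample and link sequences, so for large $D$ the output has $r_K<3$ with probability at least $1/2$.

Each instance below has the following properties, for some $\theta\le1$:

- Sample Hessians and gradient noise are at most $C/\theta$.
- The initial gap is at most $CM\Lambda$.
- The global gradient has norm at least $1/10$ wherever some $r_k<3$.

Replace each loss $f$ by $(20\epsilon)^2f(L'x/(20\epsilon))/L'$, where $L'=\theta L/C$. This multiplies gradients by $20\epsilon$ and enforces Assumption 1. The noise becomes at most $C\epsilon/\theta$, and the gap at most $CM\Lambda\epsilon^2/(\theta L)$.

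The expected squared gradient at the output is at least $\frac12(2\epsilon)^2>\epsilon^2$ on average over $U$, and hence for some fixed $U$. Provided that Assumption 4 holds, we conclude that
$$\sigma\ge\frac{C\epsilon}\theta\quad\text{and}\quad\frac{\theta L\Delta}{\Lambda\epsilon^2}\ge C\qquad\Longrightarrow\qquad T^\star\gtrsim\frac{B\theta}\Lambda\cdot\frac{L\Delta}{\epsilon^2}.\tag{10}$$

#### (d) Identical clients

These instances satisfy Assumption 4 for all $\beta$ and $\zeta$.

*The estimation term.* Take $\ell(x;\xi)=\frac L2x^2-\xi x$ with $\xi\sim\mathcal N(\pm2\epsilon,\sigma^2)$. The gap is $2\epsilon^2/L\le\Delta$. If $mT\le\sigma^2/(64\epsilon^2)$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/4$. Under one of them, the output misses the sign of the mean with probability at least $3/8$. Its error is then at least $\frac38\cdot4\epsilon^2>\epsilon^2$. Thus $T^\star\gtrsim\sigma^2/(m\epsilon^2)$.

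*The chain.* Take $\Lambda=1$. Every client draws $\xi$ uniformly from $\{\pm f_{1,p}:1\le p\le P\}$ and uses
$$T_k=\langle e_0+\xi/\theta,\,z_k\rangle,\qquad\theta=\frac1{200R\sqrt N}.$$
Here $N=mB$ for pooled phases and $N=B$ for isolated phases. The mean trigger is $\langle e_0,y_k\rangle$, so Lemma 4 and (9) give the properties required in (c).

In phase $\mu$, let $V_{i,\mu}^t$ be the span of the vectors $e_0+\xi/\theta$ over the samples of that phase. Use all clients' samples if phases are pooled, and only client $i$'s otherwise.

A vector of norm at most $2R$ in this span has coefficients of Euclidean norm at most $2R\theta$. It therefore has $y'=0$ and $|y^0|\le2R\theta\sqrt N=1/100$. Near $V_i^t$, all blocks from $\mu$ onward thus have level below $1/20$ and $\|y\|<A$. They enter (7) only through $\langle e_0+\xi_i^t/\theta,z_\mu\rangle$. This proves condition 2.

*The link term.* Use isolated phases with $B=\min\{H,\lfloor\sigma^2/(C\epsilon^2)\rfloor\}\ge1$. The hypotheses of Theorem 2 imply those of (10), which gives $T^\star\gtrsim\Pi_{\rm low}L\Delta/\epsilon^2$.

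*The statistical term.* Use pooled phases with $B=\lfloor\sigma^2/(Cm\epsilon^2)\rfloor$. Then (10) gives $T^\star\gtrsim L\Delta\sigma/(m\epsilon^3)$, unless $B=0$ or $L\Delta\lesssim\sigma\epsilon$. In the first case this term is $O(L\Delta/\epsilon^2)$. In the second it is $O(\sigma^2/(m\epsilon^2))$. Both are already covered.

#### (e) Heterogeneous clients

Assume now that $\kappa\sqrt m\ge C$. At the start of each stage, a client picks up a small tag that it cannot remove alone. The objective doubles the tag from block to block. After logarithmically many blocks, the client is on its own branch, where its loss has a dead end. Only one client has a dead end there, so Assumption 4 charges only $O(1/m)$ for it.

**Construction.** Use isolated phases with $B=H$ and $\theta=1$. For a large absolute constant $C_2$, put
$$\kappa_0=\frac{\min\{\kappa,1\}}{C_2},\qquad\varphi=\max\{\kappa_0,H^{-1/2}\},\qquad\Lambda=1+\lceil\log_2\varphi^{-2}\rceil,\qquad\alpha_j=2^{j-\Lambda}.$$
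Thus $\alpha_1\le\varphi^2$ and $\alpha_\Lambda=1$. Let
$$\mathsf n(p)=\frac{(1,p)}{\sqrt{1+\|p\|^2}},\qquad w_{i,j}=\mathsf n(\alpha_je_i).$$

Client $i$ draws $\xi$ uniformly from $\{\pm f_{i,p}:1\le p\le P\}$. In the first block of a stage, it uses
$$T_k=\pi_i(y_{k-1})\big[A\omega(\tilde u_k)+\psi(\tilde u_k)\langle\Gamma(v_k),y_k\rangle\big],\qquad\tilde u_k=u_k+\langle\kappa_0f_{i,0}+\xi,v_k\rangle,$$
where
$$\Gamma(v)=\mathsf n\Big(\rho_1\Big(\alpha_1\sum_{l=1}^m\big(1-\chi(4v^l/\varphi)\big)e_l\Big)\Big),\qquad\pi_i(y)=1-\chi\big(4(\operatorname{sl}(y)-e_i)\big).$$
In the first stage we take $\pi_i=1$. In all other blocks, every client uses
$$T_k=\big\langle\mathsf n\big(\rho_1(2\operatorname{sl}(y_{k-1}))\big),\,y_k\big\rangle.$$
Let $\hat\phi_i(\cdot\,;\xi)$ be the resulting function (7).

On the support of $S_k$, we have $\|y_k\|\le2A$ and, for $k>1$, $y_{k-1}^0\ge1$. Also $\alpha_1/\varphi^2\le1$. So the triggers and their first two derivatives are at most $C$ there, and (9) holds with $\theta=1$ on all of $Z^K$.

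**Each client's branch is invariant.** Say that $v$ *reads* $i$ if $\|v^i\|>\varphi/2$ and $\|v^l\|<\varphi/4$ for all $l\ne i$. In that case $\Gamma(v)=w_{i,1}$. For fixed $i$ and $\xi$, let $\mathcal O$ be the open set of pairs $(u,v)$ such that $\tilde u<2$ or $v$ reads $i$.

Within the $y$-coordinates of stage $\mu$, let $\mathsf P_\mu$ be the projection onto the orthogonal complement of $\bigoplus_j\mathbb Rw_{i,j}$. We claim that, if the first block of stage $\mu$ has $(u,v)\in\mathcal O$, then
$$\mathsf P_\mu z=0\quad\Longrightarrow\quad\mathsf P_\mu\nabla\hat\phi_i(z;\xi)=0.\tag{11}$$

To see this, let $k$ be the $j$-th block of the stage. The gradient in $y_k$ has three kinds of terms.

- Terms that come from $r_k$ or $\chi(y_k/A)$ are multiples of $y_k$, because $r=\|\cdot\|$ near the positive ray of $w_{i,j}$.
- The term $S_k\nabla_{y_k}T_k$ is a multiple of $w_{i,j}$. For $j=1$, it vanishes unless $\tilde u_k>2$, and then $v_k$ reads $i$. For $j>1$, it vanishes unless $r_{k-1}>2$, and then $\operatorname{sl}(y_{k-1})=\alpha_{j-1}e_i$.
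- The term $S_{k+1}\nabla_{y_k}T_{k+1}$ vanishes. We may assume $r_k>2$. For $j<\Lambda$, the vector $y_{k+1}$ is parallel to the unit vector in $T_{k+1}$, and so is orthogonal to its derivatives. For $j=\Lambda$, the function $\pi_i$ is zero near $y_k$.

This proves (11).

**Flattening.** Lemma 5 needs invariance in a neighborhood of the branch. Consider the compact set
$$\mathcal K=\{(u,v):\ \|(u,v)\|\le2R,\ \ v^l=0\text{ for }l\ne i,\ \ \|v^i\|\ge\varphi|u|\}.$$
On $\mathcal K$ we have $|\tilde u|\le3\|v^i\|/\varphi$, so $\mathcal K\subset\mathcal O$. Choose a smooth function $\vartheta$ with values in $[0,1]$, compactly supported in $\mathcal O$ and equal to $1$ near $\mathcal K$. Let $\vartheta_\mu$ be its value at the first block of stage $\mu$. The final instance is
$$\phi_i=\hat\phi_i\circ Q,\qquad Q(z)=z-\chi(2r_K)\sum_{\mu<M}\vartheta_\mu\,\rho_\gamma(\mathsf P_\mu z).$$

Let $\gamma\to0$ with all other parameters fixed. The $\mu$-th summand takes values in the range of $\mathsf P_\mu$. On its support, $\|\mathsf P_\mu Q(z)\|\le2\gamma$, so (11) and (9) give
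$$\|\mathsf P_\mu\nabla\hat\phi_i(Q(z))\|\le C\gamma.$$
Since also $Q(z)=z+o(1)$, the chain rule gives $\nabla\phi_i=\nabla\hat\phi_i+o(1)$ uniformly.

The $\mathsf P_\mu$ have orthogonal ranges, so $\|DQ\|\le C+o(1)$. Along a unit vector $e$, the part of the Hessian that contains $D^2Q$ is at most
$$\sum_\mu C\gamma\cdot\frac C\gamma\|\mathsf P_\mu e\|^2+o(1)\le C+o(1).$$
For small $\gamma$, the sample Hessians and the gradient noise therefore remain at most $C$. The bound $|\phi_i|\le CK$ is unchanged.

**Stationary points and heterogeneity.** Let $f_i$ be client $i$'s expected loss. Let $f_i^\circ$ be the function (8) built with $\tilde u=u$ and without $Q$.

At any point, at most one trigger is active. We have $\mathbb E\xi=0$ and $\mathbb E|\tilde u_k-u_k|\le2R(\kappa_0+P^{-1/2})$. For large $P$ and then small $\gamma$, the derivative bounds give
$$\|\nabla f_i-\nabla f_i^\circ\|\le C\kappa_0.$$

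The functions $1-\pi_i$ have disjoint supports, and $m\ge2$. So the average of the $\pi_i$ lies in $[1/2,1]$, and Lemma 4 applies to $\frac1m\sum_if_i^\circ$. For large $C_2$, the global objective $f=\frac1m\sum_if_i$ thus has $\|\nabla f\|\ge1/10$ wherever some $r_k<3$.

At each point, all but at most one of the $\nabla f_i^\circ$ coincide, and the remaining one differs by at most $C$. Hence
$$\frac1m\sum_i\|\nabla f_i-\nabla f\|^2\le C\Big(\kappa_0^2+\frac1m\Big).$$

Where every $r_k\ge3$, all $S_k$ vanish nearby and $Q$ is the identity. There the clients' gradients agree exactly. Everywhere else, the rescaled instance has $\|\nabla F\|\ge\epsilon$ and heterogeneity at most
$$C\Big(\kappa_0^2+\frac1m\Big)\epsilon^2\le\frac{\kappa^2\epsilon^2}2\le\beta^2\|\nabla F\|^2+\zeta^2.$$
The first inequality holds when $C_2$ and $\kappa\sqrt m$ are large enough. This verifies Assumption 4.

**Condition 2 of Lemma 5.** In phase $\mu<M$, let the part of $V_i^t$ in stage $\mu$ be spanned by:

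- the vector $w_{i,j}$ in the $j$-th block, for each $j$;
- the vectors $(u,v)=(1,\kappa_0f_{i,0}+\xi)$ in the first block, for client $i$'s samples $\xi$ in that phase.

There are at most $H$ such samples, and they are orthonormal. By the Cauchy–Schwarz inequality, every $(u,v)$ in their span satisfies
$$\|v^i\|^2\ge(\kappa_0^2+1/H)u^2\ge\varphi^2u^2.$$
It therefore lies in $\mathcal K$ if its norm is at most $2R$.

Let $z$ be close enough to $V_i^t$, with all $\|z_k\|\le2R$. Then $\chi(2r_K)=\vartheta_\mu=1$, and $Q$ projects the $y$-coordinates of stage $\mu$ exactly onto $\bigoplus_j\mathbb Rw_{i,j}$. Its action on earlier stages depends only on those stages.

The pair $(u,v)$ in the first block of stage $\mu$ enters only through $\tilde u$, since $\Gamma(v)=w_{i,1}$ whenever $\psi(\tilde u)\ne0$. Projection onto $V_i^t$ preserves $\tilde u$. The other blocks of the stage do not use their $(u,v)$.

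The first trigger of stage $\mu+1$ contributes nothing, because $\psi(r(y))\pi_i(y)=0$ on the line $\mathbb Rw_{i,\Lambda}$. All other terms of later stages vanish, because their levels are below $1/20$. Thus condition 2 holds.

**Putting them together.** We have $\Lambda\asymp\log(2+\min\{1/\kappa,1/c\})$. The hypotheses of Theorem 2 imply those of (10), so
$$T^\star\gtrsim\frac H\Lambda\cdot\frac{L\Delta}{\epsilon^2}\asymp\Pi_{\rm high}\,\frac{L\Delta}{\epsilon^2}.$$
Together with part (d), this proves Theorem 2. $\square$
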